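\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Her}{\mathrm{Her}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}^{\min}}
\newcommand{\pih}{\pi\mathcal{H}}
\newcommand{\pisa}{\pi(S_A)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\linspan}{span}

\title[Undecidable Containment Problems for Planar Projections]
{Undecidable Containment Problems for Planar Projections of Polyhedra and
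Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single semidefinite program gives a sufficient condition for a projected
polyhedron or spectrahedron to lie in a spectrahedron. Whether this criterion
is exact, that is, also necessary for every outer spectrahedron, depends on how
the inner set is written as a projection. We determine the rational polygons
for which exactness can be decided: they are the triangles and the
quadrilaterals. For every fixed rational polygon with at least five vertices
exactness is undecidable, already for linear extended formulations. For
Hermitian semidefinite formulations, no algorithm can even tell an exact
criterion from one that loses a fixed factor. It follows that the matricial
relaxation of containment of projected polyhedra is undecidable in the plane,
and that the operator system of a normal $5\times5$ matrix can fail to have the
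lifting property.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether a polytope lies in a spectrahedron is co-NP-hard, and the
usual remedy is a sufficient semidefinite criterion. Ben-Tal and
Nemirovski~\cite{BN} introduced it for the cube. Helton, Klep, and
McCullough~\cite{HKM} found the general form and showed that it tests
containment of the matricial relaxations of the two sets, or equivalently
complete positivity of a linear map. Kellner, Theobald, and Trabandt~\cite{KTT}
derived it geometrically and proved that it is necessary in several cases.
Kellner~\cite[Theorem 5.5]{Kellner} extended it to inner sets that are given as
projections. Following him, we call it the \emph{solitary criterion}.

Much of the later work asks how good this criterion is. Fritz, Netzer, and
Thom~\cite{FNT} showed that a polytope described without projection variables
can have an exact criterion only if it is a simplex. The factor lost by the
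criterion is known for cubes, balls, and other highly symmetric
bodies~\cite{HKMS,PSS}. Bluhm, Evert, Klep, Magron, and Nechita~\cite{BEKMN}
recently used noncommutative polynomial optimization as a step towards a
general method for computing it. Projection variables change the picture. Every
polytope is a projection of a simplex, and for this description the criterion
is exact; cf.~\cite{DN}. Exactness is therefore a property of the chosen
formulation, and one would like to recognize the formulations that have it.

A second question concerns outer sets that are projections, too. The approach
through positive linear maps in~\cite{Kellner} stops short of this case. Klep
and Nie~\cite{KN} found a Positivstellensatz for it. The matricial relaxation
still makes sense, as containment of the free spectrahedrops of~\cite{HKM2},
and one may ask whether it is again a tractable substitute for containment.

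We show that both problems become unsolvable at the pentagon. Our results are
as follows.
\begin{enumerate}
\item For a fixed rational polygon $Q$, exactness of a given formulation of $Q$
is decidable if and only if $Q$ has at most four vertices. Undecidability holds
already for projections of polyhedra (Theorem~\ref{thm:main}).
\item If $Q$ has at least five vertices, there is a $\delta>0$ such that no
algorithm distinguishes the exact Hermitian formulations of $Q$ from those
which lose a factor of at least $1+\delta$ (Theorem~\ref{thm:gap}).
\item The matricial relaxation of containment of projected polyhedra is
undecidable in the plane, even if the outer set is a fixed projection of a
$4$-simplex (Corollary~\ref{cor:free}).
\item If the eigenvalues of a normal matrix $N$ are the vertices of a rational
polygon with at least five vertices, then $\linspan\{I,N,N^*\}$ does not have
the lifting property (Corollary~\ref{cor:lp}).
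\end{enumerate}
Containment itself is decidable by Tarski's theorem, and so is the success of
the criterion on any single instance.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji,
Natarajan, Vidick, Wright, and Yuen~\cite{JNVWY}, which we use as a black box.
Nonlocal games are known to be related to operator systems over products of
simplices; see, e.g., \cite{FKPT}. Undecidability is thus to be expected if the
polytope and its dimension may grow with the game. Our main task is to pass
from there to two variables and an arbitrary fixed pentagon
(Proposition~\ref{prop:red}). The closest earlier evidence that two variables
can be complicated is the three-dimensional operator system with which
Scherer~\cite{Scherer} settled the Smith--Ward problem.

\smallskip

Section~\ref{sec:prelim} fixes notation and recalls nonlocal games.
Section~\ref{sec:exact} states the main theorems and treats triangles and
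quadrilaterals. The reduction to a fixed polygon occupies
Section~\ref{sec:pentagon}. We apply it to games in Section~\ref{sec:games} and
derive the consequences in Section~\ref{sec:conseq}.

\section{Preliminaries}\label{sec:prelim}

We write $\Her_l$ for the Hermitian $l\times l$ matrices, $e_{ij}$ for matrix
units, and $\one$ for the all-ones vector. The operator, Frobenius, and trace
norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$.

A \emph{pencil} is an expression $A(x,y)=A_0+\sum_p x_pA_p+\sum_q y_qA'_q$ with
Hermitian coefficients. It defines the spectrahedron
$S_A=\{(x,y)\mid A(x,y)\succeq0\}$ and its projection $\pisa$ to the
$x$-variables. Diagonal pencils describe polyhedra, and $\pih$ stands for their
projections. Pencils in algorithmic questions have entries in $\Q(\sqrt{-1})$.
We regard a system of linear matrix inequalities as one block diagonal pencil,
and a linear equation as two opposite inequalities.

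\subsection{The Solitary Criterion and Matricial Relaxations}

We say that $A(x,y)$ \emph{certifies} a pencil $B(x)$ if there are matrices
$C_0\succeq0$ and $V_i$ with
\begin{equation}\label{eq:crit}
  B(x)=C_0+\sum_i V_i^*A(x,y)V_i\qquad\text{for all }x,y .
\end{equation}
This implies $\pisa\subseteq S_B$. It is the criterion
of~\cite[Theorem 5.5]{Kellner}, with the positive semidefinite block matrix
used there split into terms of rank one.

We call $A$ a \emph{formulation} of the set $\pisa$. It is \emph{exact} if it
certifies every pencil $B$, of any size, with $\pisa\subseteq S_B$. If the
origin is an interior point of $\pisa$, the \emph{loss} of $A$ is
\[
  \theta(A)=\inf\{r\ge1\mid A\text{ certifies every $B$ with }
  r\cdot\pisa\subseteq S_B\}.
\]
For real $A$ nothing changes if all matrices are required to be real, as
in~\cite{Kellner}. Indeed, one can take real parts in~\eqref{eq:crit}, and
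$B\oplus\overline B$ is unitarily equivalent to a real pencil.

Pencils are evaluated at tuples of Hermitian matrices by
$A(X,Y)=A_0\otimes I+\sum_pA_p\otimes X_p+\sum_qA'_q\otimes Y_q$. A
\emph{solution} of $A$ is such a tuple, of any size, with $A(X,Y)\succeq0$. The
\emph{matricial relaxation} of $\pisa$ is
\[
  \KK_A=\{X\mid \exists Y:\ A(X,Y)\succeq0\}.
\]
If $A$ certifies $B$, then $\KK_A\subseteq\KK_B$. For a polytope $Q$ with
vertices $v_j$ put
\[
  \WW(Q)=\Big\{\sum_j v_j\otimes P_j\ \Big|\ P_j\succeq0,\ \sum_jP_j=I\Big\}.
\]
Every pencil $B$ with $Q\subseteq S_B$ satisfies $\WW(Q)\subseteq\KK_B$.

\begin{ex}\label{ex:vertex}
The \emph{vertex formulation} $x=\sum_j\mu_jv_j$, $\sum_j\mu_j=1$, $\mu\ge0$
presents $Q$ as a projection of a simplex. Its matricial relaxation is
$\WW(Q)$. It is exact, because $B(x)=\sum_j\mu_jB(v_j)$ modulo the equations.

The formulation $-1\le x_1,x_2\le1$ of the square is not exact. Let
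$X_1=e_{11}-e_{22}$ and $X_2=e_{12}+e_{21}$. The pencil
$B(x)=\sqrt2\,I+x_1X_1+x_2X_2$ is positive semidefinite on the square, but
$B(X)$ has the eigenvalue $\sqrt2-2$.
\end{ex}

Certificates will come from the following form of conic duality.

\begin{lemma}\label{lem:dual}
Let $H(w)=\sum_pw_pH_p$ and $B(w)=\sum_pw_pB_p$ be homogeneous pencils, $B$ of
size $l$. If $\sum_p\tr(B_p^TW_p)>0$ for every nonzero solution $W$ of $H$ of
size $l$, then $B(w)=\sum_iV_i^*H(w)V_i$ for some matrices $V_i$.
\end{lemma}

\begin{proof}
The pencils $\sum_iV_i^*H(w)V_i$ form a convex cone. If $v$ is the vector of
entries of $V$, then
\begin{equation}\label{eq:vec}
  \sum_p\tr\big((V^*H_pV)^TW_p\big)=v^*H(W)v .
\end{equation}
So the dual cone consists of the solutions of $H$ of size $l$. By assumption,
$B$ is an interior point of the bidual cone, which is the closure of our cone.
A convex set contains the interior of its closure.
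\end{proof}

\subsection{Measurements and Nonlocal Games}

A \emph{measurement} is a finite family $E=(E_v)$ of positive semidefinite
matrices with sum $I$. It is \emph{projective} if all $E_v$ are projections. A
\emph{weight} is a matrix $\sigma\succeq0$ with $\|\sigma\|_2=1$. Put
\begin{equation}\label{eq:defect}
  \Delta_\sigma(E)=1-\sum_v\tr(E_v\sigma E_v\sigma)
  =\sum_v\Big(\tfrac12\|E_v\sigma-\sigma E_v\|_2^2
  +\tr\big((E_v-E_v^2)\sigma^2\big)\Big).
\end{equation}
Since $0\preceq\sum_vE_v\otimes E_v^T\preceq I$, we have
\begin{equation}\label{eq:lip}
  |\Delta_\sigma(E)-\Delta_{\sigma'}(E)|\le2\|\sigma-\sigma'\|_2 .
\end{equation}

A \emph{game} consists of finite sets of questions and answers, a rational
probability distribution $\mu$ on pairs $(x,y)$ of questions, and, for each
pair, a set of winning pairs $(a,b)$ of answers. Its \emph{value} is the
supremum of
\[
  \sum_{x,y}\mu(x,y)\sum_{(a,b)\text{ winning}}
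  \tr\big(N^x_a\,\psi\,\widetilde N^y_b\,\psi^*\big)
\]
over all measurements $N^x,\widetilde N^y$ and all matrices $\psi$ with
$\|\psi\|_2=1$, of any finite size.

\begin{prop}[{\cite[Section 12]{JNVWY}}]\label{prop:mip}
From a Turing machine one can compute a game with the following properties.
\begin{enumerate}
\item If the machine halts, there are projective measurements $(\Pi^x_a)_a$ on
a nonzero finite-dimensional space such that, whenever $\mu(x,y)>0$, the
matrices $\Pi^x_a$ and $\Pi^y_b$ commute, and $\Pi^x_a\Pi^y_b=0$ if $(a,b)$
loses.
\item If the machine does not halt, the value of the game is at most $1/2$.
\end{enumerate}
\end{prop}

The measurements in (1) are those of the perfect projective, consistent, and
commuting strategy of~\cite{JNVWY}, restricted to the support of its state; see
also~\cite[Section 1]{BCV}.

\section{The Exactness Problem for Polygons}\label{sec:exact}

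From now on $Q\subseteq\R^2$ is a fixed convex polygon with rational vertices
$v_j$. After a translation, the origin is an interior point.

\begin{thm}\label{thm:main}
\
\begin{enumerate}
\item Let $Q$ have at most four vertices. A formulation of $Q$ is exact if and
only if it certifies every pencil $B$ of size at most two with
$Q\subseteq S_B$. In particular, exactness is decidable.
\item Let $Q$ have at least five vertices. Then the set of exact diagonal
formulations of $Q$ is not recursively enumerable. In particular, exactness is
undecidable.
\end{enumerate}
\end{thm}

Part (2) is not caused by a lack of strict feasibility. By Farkas' Lemma, the
equations of the affine hull of a polyhedron can be used to eliminate
projection variables without changing the set of certified pencils. For general
pencils the statement is moreover robust under approximation.

\begin{thm}\label{thm:gap}
Let $Q$ have at least five vertices. There is a $\delta>0$ such that no
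algorithm, given a formulation $A$ of $Q$, distinguishes the case that $A$ is
exact from the case $\theta(A)\ge1+\delta$.
\end{thm}

We work with the cone $C\subseteq\R^3$ spanned by the vectors $(1,v_j)$. A
linear map $Z:\R^3\to\Her_l$ is \emph{positive} if $Z(c)\succeq0$ for all
$c\in C$. The positive maps are the homogenizations of the pencils $B$ with
$Q\subseteq S_B$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
It suffices to write every positive $Z$ as a sum of maps $V^*Z'V$ with $Z'$
positive and of size at most two. The condition in the theorem is then
equivalent to exactness, and it is a first-order sentence over the reals.

For a triangle, the values of $Z$ on the three generators of $C$ are
independent, so maps of size one suffice. For a quadrilateral, scale the
generators such that $c_1+c_3=c_2+c_4$, and let $R=Z(c_1+c_3)$. Then
$Z(c_i)=R^{1/2}P_iR^{1/2}$ with $0\preceq P_i\preceq I$ for $i=1,2$, and all
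such data define positive maps. The pair $(P_1,P_2)$ is a convex combination of
pairs of projections. By Jordan's lemma, two projections can be simultaneously
block diagonalized with blocks of size at most two.
\end{proof}

The other two statements are proved in Section~\ref{sec:games}.

\section{From Pairs of Measurements to Formulations of a Polygon}
\label{sec:pentagon}

Throughout the section $Q$ has at least five vertices.

A \emph{measurement system} is a homogeneous pencil $G$ with distinguished
variables $U$, $E_1,\dots,E_k,E_\infty$, $P$, and possibly further ones, with
two properties. First, every solution satisfies
\begin{equation}\label{eq:ms}
  E_v\succeq0,\qquad E_1+\dots+E_k+E_\infty=U,\qquad 0\preceq P\preceq U .
\end{equation}
Second, every solution with $U=0$ is zero. A solution is \emph{normalized} if
$U=I$. The \emph{defect} of $G$ is the infimum of
$\Delta_\sigma(E)+\Delta_\sigma(P,I-P)$ over all normalized solutions and all
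weights $\sigma$.

A normalized solution is \emph{$n$-standard} if it acts on a space
$\CC^{\{0,\dots,n\}}\otimes\CC^m$, the measurement $E$ is projective, and
\[
  E_\infty=e_{00}\otimes I,\qquad P=\tfrac1{n+1}\one\one^T\otimes I .
\]

\begin{prop}\label{prop:red}
From a measurement system $G$, an integer $n\ge1$, and a rational
$\delta\in(0,1)$ one can compute a pencil $A(x,y)$ with $x=(x_1,x_2)$, diagonal
if $G$ is diagonal, such that the following holds.
\begin{enumerate}
\item If $G$ has an $n$-standard solution, then for every $r\in[1,1+\delta)$
there is a pencil $B$ with $rQ\subseteq S_B$ and $\KK_A\not\subseteq\KK_B$.
\item For every $\beta>0$ there is a $\delta_0>0$, depending only on
$Q,n,k,\beta$, with the following property. If $G$ has defect at least $\beta$
and $\delta\le\delta_0$, then $A$ is an exact formulation of $Q$ and
$\KK_A=\WW(Q)$.
\end{enumerate}
\end{prop}

Here is the role of the five vertices. Three consecutive vertices turn a
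positive map into a matrix-valued measure on $[-1,1]$. This is a Schur
complement argument in the manner of the Birman--Schwinger principle. Each
further vertex bounds one Cauchy integral of the measure. If two such bounds
are attained, then the left and the right half of the measure, suitably
weighted, have the same total mass. They thus form two measurements, which we
compare with $(P,I-P)$ and $E$.

\subsection{The Construction}

Let $o=(1,0,0)$ and $u(x_0,x)=x_0$. Dilation of $Q$ by the factor $r$
corresponds to the linear map
\[
  \Lambda_r(c)=rc-(r-1)u(c)\,o .
\]
We let $u$ and $\Lambda_r$ act on the first factor of $\R^3\otimes\Her_l$ and
pair this space with linear maps $Z:\R^3\to\Her_l$ by
$\langle c\otimes D,Z\rangle=\tr(DZ(c))$. The cone
$C^{\min}=\{\sum_j(1,v_j)\otimes P_j\mid P_j\succeq0\}$ is closed, and its dual
consists of the positive maps.

\begin{lemma}\label{lem:normal}
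In suitable rational linear coordinates on $\R^3$, the extreme rays of $C$ are
spanned by $(1,\pm1,0)$, by $(0,0,1)$, and by vectors $(1,\lambda,-h)$ with
$|\lambda|<1$ and $0<h\le1$. Exactly two of the latter have $h=1$.
\end{lemma}

\begin{proof}
Choose three consecutive vertices and an edge containing none of them. Let
$\ell$ be a nonzero rational linear form that is nonnegative on $C$ and
vanishes on this edge. Scale the three generators such that $\ell=1$ on them,
and send them, in order, to $(1,-1,0)$, $(0,0,1)$, $(1,1,0)$. The diagonal from
any other vertex to the middle one crosses the open segment between the outer
two. Hence this vertex has a generator $(1,\lambda,-h)$ with $|\lambda|<1$ and
$h>0$. The value of $\ell$ at it is $1-h$.
\end{proof}

In the new coordinates put $c(t)=(1,t,0)$ and $c_\infty=(0,0,1)$. For $|t|<1$
the vector $c(t)$ is an interior point of $C$. Let $t_2<t_4$ be the two values
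of $\lambda$ with $h=1$, and choose rational $t_1,t_3,t_5$ such that
\[
  -1<t_1<t_2<t_3<t_4<t_5<1 .
\]
Fix $\bar z\in\N$ with $\bar z\,c(t_i)-c_\infty\in C$ for all $i$. On $[-1,1]$
the function
\[
  g(s)=\frac1{1+t_2s}-\frac1{1+t_4s}=\frac{(t_4-t_2)\,s}{(1+t_2s)(1+t_4s)}
\]
has the sign of $s$.

Let $\gamma,\kappa>0$ be rational numbers, to be computed from $Q,n,k$ in
Lemma~\ref{lem:contact}. For $s\in[-1,1]$ let $v$ be the integer nearest to
$s/\gamma$, with ties broken away from zero, and put
\[
  F(s)=\begin{cases}
  U-P & \text{if } v\le-2,\\
  P & \text{if } v=-1,\\
  0 & \text{if } v=0,\\
  E_v & \text{if } 1\le v\le k,\\
  E_\infty & \text{if } v>k.
  \end{cases}
\]
Choose a finite set $\Gamma$ of rational numbers in $[-1,1]$ whose intersection
with each interval of constancy of $F$ is $\delta$-dense in that interval.

We add variables $Y_1,\dots,Y_5$ and, for $i=1,3,5$, variables $D_i,W_i$.
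Abbreviate
\[
  Y_0=Y_2+Y_4,\qquad f(s)=\sum_{i=1}^5\frac{(-1)^iY_i}{1+t_is}.
\]
Let $H(w)$ be the homogeneous pencil in all these variables that consists of
$G$ and the conditions
\begin{align}
  &\kappa U\preceq Y_i\preceq\kappa^{-1}U && (1\le i\le5),\label{eq:H1}\\
  &f(s)\succeq\kappa\,(U-F(s)) && (s\in\Gamma),\label{eq:H2}\\
  &D_i-zW_i+z^2Y_i\succeq0 &&
    (i\text{ odd},\ z\in\delta\Z\cap[0,\bar z+1]),\label{eq:H3}\\
  &W_1+W_3+W_5=2Y_0 .\label{eq:H4}
\end{align}
All new blocks have size one. Put
\[
  X(w)=\sum_{i\text{ odd}}c(t_i)\otimes D_i-c_\infty\otimes Y_0 .
\]
A solution of $H$ with $X(w)=0$ is zero. Indeed, $X(w)=0$ gives $D_i=0$ and
$Y_0=0$. Then $U$, the other variables of $G$, and the $Y_i$ vanish. Finally,
the $W_i$ are negative semidefinite with sum zero.

The pencil $A$ of Proposition~\ref{prop:red} has the projection variables
$y=(\mu,w)$. In the original coordinates of $\R^3$ it is given by
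\begin{equation}\label{eq:A}
  \mu\ge0,\qquad H(w)\succeq0,\qquad
  (1,x)=\sum_j\mu_j(1,v_j)+\Lambda_{1+\delta}X(w).
\end{equation}
In the rest of the section, constants, including those in $O(\cdot)$, depend
only on $Q,n,k,\gamma,\kappa$. They do not depend on $G$, on $\delta$, or on
the size of any matrix.

\subsection{Positive Maps and Matrix-Valued Measures}

Let $Z$ be positive with $Z(c(0))\succ0$. Write $L(t)=Z(c(t))$ and
$Z_\infty=Z(c_\infty)$. The matrix $L(t)$ is affine in $t$, and
$L(\pm1)\succeq0$. Diagonalizing it by a congruence gives finitely many points
$s_a\in[-1,1]$ and matrices $\nu_a\succeq0$ with
\begin{equation}\label{eq:M}
  M(t):=Z_\infty L(t)^{-1}Z_\infty=\sum_a\frac{\nu_a}{1+ts_a}
  \qquad(|t|<1).
\end{equation}
For $i=2,4$ we have $c(t_i)-c_\infty\in C$. Thus
$0\preceq Z_\infty\preceq L(t_i)$, and therefore
\begin{equation}\label{eq:Mbound}
  M(t_i)\preceq Z_\infty\qquad(i=2,4).
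\end{equation}

\begin{lemma}\label{lem:estimate}
For every solution $w$ of $H$ of the same size as $Z$,
\begin{align*}
  \langle X(w),Z\rangle\ \ge\ &\kappa\sum_{i=2,4}\tr\big(U(Z_\infty-M(t_i))\big)
  +\kappa\sum_a\tr\big((U-F(s_a))\nu_a\big)\\
  &-O(\delta)\tr(UZ_\infty).
\end{align*}
All terms of the two sums are nonnegative.
\end{lemma}

\begin{proof}
Let $i$ be odd. Suppose that $z\in[0,\bar z]$ lies between the grid points $z'$
and $z'+\delta$. Linear interpolation in~\eqref{eq:H3} gives the same
inequality at $z$, with $z^2+(z-z')(z'+\delta-z)$ in place of $z^2$. Hence
\[
  D_i-zW_i+(z^2+\delta z)Y_i\succeq0\qquad(0\le z\le\bar z).
\]
Since $0\preceq Z_\infty\preceq\bar zL(t_i)$, there are a basis $(\eta_b)$ and
numbers $z_b\in[0,\bar z]$ with $L(t_i)=\sum_b\eta_b\eta_b^*$ and
$Z_\infty=\sum_bz_b\eta_b\eta_b^*$. Then $M(t_i)=\sum_bz_b^2\eta_b\eta_b^*$, so
\[
  \tr(D_iL(t_i))\ge\tr(W_iZ_\infty)-\tr(Y_iM(t_i))-\delta\tr(Y_iZ_\infty).
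\]
Sum over odd $i$ and use \eqref{eq:H4} and~\eqref{eq:H1}. Up to an error
$O(\delta)\tr(UZ_\infty)$, this bounds $\langle X(w),Z\rangle$ from below by
\[
  \tr(Y_0Z_\infty)-\sum_{i\text{ odd}}\tr(Y_iM(t_i))
  =\sum_{i=2,4}\tr\big(Y_i(Z_\infty-M(t_i))\big)+\sum_a\tr(f(s_a)\nu_a).
\]
For the first sum use \eqref{eq:H1} and~\eqref{eq:Mbound}. For the second one,
\eqref{eq:H1} and~\eqref{eq:H2} give $f(s)\succeq\kappa(U-F(s))-O(\delta)U$ on
all of $[-1,1]$, while $\sum_a\nu_a\preceq2M(t_2)\preceq2Z_\infty$.
\end{proof}

Every positive $Z$ is the limit of the positive maps
$c\mapsto Z(c)+\varepsilon u(c)I$, to which the lemma applies.

\subsection{Boundary Points from Standard Solutions}

\begin{lemma}\label{lem:contact}
One can compute $\gamma$ and $\kappa$ from $Q,n,k$ such that the following
holds for all $\delta$. If $G$ has an $n$-standard solution, then there are a
solution $w$ of $H$ and a positive map $Z\ne0$ with
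\[
  u(X(w))=I\qquad\text{and}\qquad\langle X(w),Z\rangle=0 .
\]
\end{lemma}

\begin{proof}
Fix an $n$-standard solution, and let $\mathcal E$ be the space on which it
acts.

\emph{Step 1: A matrix polynomial with prescribed kernels.}
Let $\pi_{-1}=\sum_{i=0}^ne_{i0}\otimes I$ and $\pi_v=E_v(I-\pi_{-1})$ for
$1\le v\le k$. These are the idempotents of a direct, nonorthogonal
decomposition of $\mathcal E$ into the ranges of $P,E_1,\dots,E_k$. Their norms
are at most $n+2$. Put $T=\sum_vv\gamma\,\pi_v$. We require
$\gamma(k+1)^2(n+2)\le1/4$, so that $\|T\|\le1/4$. Define
\begin{gather*}
  K_+=(I-T^*)^{-1}(I-E_\infty)(I-T)^{-1},\qquad
  K_-=(I+T^*)^{-1}P(I+T)^{-1},\\
  p(s)=(sI-T)^*\big[(1-s^2)I+\varepsilon(1+s)K_++\varepsilon(1-s)K_-\big](sI-T),
\end{gather*}
where $\varepsilon=\min_i(1-t_i^2)/8$. Then $p(s)\succeq0$ on $[-1,1]$, and
$p(1)=2\varepsilon(I-E_\infty)$, $p(-1)=2\varepsilon P$. Consequently
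\begin{equation}\label{eq:kernel}
  F(s)p(s)=0\qquad\text{for }
  s\in\Omega:=\{-1,-\gamma,\gamma,2\gamma,\dots,k\gamma,1\}.
\end{equation}

Let $\xi\in\mathcal E$ and $\vartheta=(\xi^*p(s)\xi)^{1/2}$. If $|s|\le3/4$,
then $\|(sI-T)\xi\|\le2\vartheta$. Thus
$\|\pi_v\xi\|\le4(n+2)\vartheta/\gamma$ whenever $|s-v\gamma|\ge\gamma/2$. This
covers all $v$ except at most one, and for that one $\pi_v\xi$ lies in the
range of $F(s)$. Hence
\[
  \|(I-F(s))\xi\|\le4(k+1)(n+2)\vartheta/\gamma .
\]
If $s\ge3/4$, then $F(s)=E_\infty$ and
\[
  \vartheta^2\ge\tfrac14(1-s)\|\xi\|^2
  +\varepsilon\big\|(I-E_\infty)\big(\xi-(1-s)(I-T)^{-1}\xi\big)\big\|^2 .
\]
This gives $\|(I-F(s))\xi\|\le(\varepsilon^{-1/2}+3)\vartheta$. The case
$s\le-3/4$ is symmetric. We have found a computable $\kappa'>0$ with
\begin{equation}\label{eq:plower}
  p(s)\succeq\kappa'(I-F(s))\qquad(-1\le s\le1).
\end{equation}

\emph{Step 2: The solution of $H$.}
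The polynomial $\tilde p(t)=t^4p(-1/t)$ equals
\[
  (I+tT)^*\big[(t^2-1)I+\varepsilon(t^2-t)K_++\varepsilon(t^2+t)K_-\big](I+tT).
\]
As $\|K_\pm\|\le2$, we get $2\varepsilon I\preceq-\tilde p(t_i)\preceq3I$. Put
$Y_i=-\tilde p(t_i)/\prod_{j\ne i}|t_i-t_j|$. Lagrange interpolation of
$\tilde p$ at $t_1,\dots,t_5$ shows that
\[
  f(s)=\frac{p(s)}{\prod_{i=1}^5(1+t_is)} .
\]
With~\eqref{eq:plower} we can therefore compute $\kappa$, once $\gamma$ is
fixed, such that \eqref{eq:H1} holds and \eqref{eq:H2} holds for all
$s\in[-1,1]$.

Let $J_1,J_3,J_5:\mathcal E^3\to\mathcal E$ be the coordinate maps and $J$
their sum. We define $w$ on $\mathcal E^3$. The variables of $G$ and
$Y_1,\dots,Y_5$ receive their values on $\mathcal E$, transformed by
$J^*(\,\cdot\,)J$. This preserves all homogeneous conditions. In the rest of
the proof $Y_i$ still denotes the matrix on $\mathcal E$. Put
\[
  D_i=J_i^*Y_0Y_i^{-1}Y_0J_i,\qquad W_i=J_i^*Y_0J+J^*Y_0J_i .
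\]
Then \eqref{eq:H4} holds, and for all real $z$ the left side of~\eqref{eq:H3}
is
\[
  (Y_i^{-1}Y_0J_i-zJ)^*\,Y_i\,(Y_i^{-1}Y_0J_i-zJ)\succeq0 .
\]
So the same $w$ solves $H$ for every $\delta$. Letting $\delta\to0$ in
Lemma~\ref{lem:estimate} gives $X(w)\in C^{\min}$. In the coordinates of
Lemma~\ref{lem:normal}, the first component of $X(w)$ is $D_1+D_3+D_5\succ0$.
On $C$ the form $u$ dominates a positive multiple of the first coordinate.
Hence $u(X(w))\succ0$.

\emph{Step 3: The positive map.}
For $s\in\Omega$ let $\nu_s=F(s)/|g(s)|$, and let
$M(t)=\sum_{s\in\Omega}\nu_s/(1+ts)$. Then
\[
  M(t_2)-M(t_4)=(E_1+\dots+E_k+E_\infty)-\big(P+(I-P)\big)=0 .
\]
Put $R=M(t_2)=M(t_4)\succ0$. We claim that, for small $\gamma$,
\begin{equation}\label{eq:others}
  hM(\lambda)\preceq R\qquad\text{for every generator }(1,\lambda,-h)
  \text{ of }C .
\end{equation}
For $h=1$ this is an equality. Let $\nu$ be the sum of the $\nu_s$ with
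$s\ne\pm1$. For these $s$ we have $|g(s)|\le8k\gamma$. Since
$\|P-E_\infty\|=\sqrt{n/(n+1)}$, it follows that
\[
  \nu\succeq\frac{I-E_\infty+P}{8k\gamma}\succeq\frac{I}{16k(n+1)\gamma}.
\]
The points $s=\pm1$ contribute at most $c_QI$ to $M(\lambda)$, with $c_Q$
depending only on $Q$. Moreover $\nu\preceq(1+k\gamma)R$. Therefore
\[
  M(\lambda)\preceq\Big(\frac1{1-k\gamma}+16c_Qk(n+1)\gamma\Big)(1+k\gamma)R .
\]
The factor tends to $1$ as $\gamma\to0$, so we can compute a $\gamma$ for
which~\eqref{eq:others} holds.

Let $V:\mathcal E\to\mathcal E^\Omega$ have the components
$\nu_s^{1/2}R^{-1/2}$. Define a linear map $\widehat Z$ by
\[
  \widehat Z(c(t))=\widehat L(t):=\bigoplus_{s\in\Omega}(1+ts)I,\qquad
  \widehat Z(c_\infty)=VV^* .
\]
We have $V^*\widehat L(t)^{-1}V=R^{-1/2}M(t)R^{-1/2}$. Thus \eqref{eq:others}
says that $\widehat L(\lambda)\succeq hVV^*$, and $\widehat Z$ is positive. So
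is $Z=\Psi^*\widehat Z\Psi$, where
\[
  \Psi=\sum_{i\text{ odd}}\Psi_iJ_i,\qquad
  \Psi_i=\widehat L(t_i)^{-1}VR^{1/2}Y_iY_0^{-1}.
\]
By~\eqref{eq:kernel} we have $\sum_s\nu_sf(s)=0$, that is,
$\sum_{i\text{ odd}}M(t_i)Y_i=RY_0$. It follows that $V^*\Psi J^*=R^{1/2}$, and
hence
\begin{align*}
  \sum_{i\text{ odd}}\tr\big(D_iZ(c(t_i))\big)
  &=\sum_{i\text{ odd}}\tr(M(t_i)Y_i)=\tr(RY_0),\\
  \tr\big(J^*Y_0J\,Z(c_\infty)\big)&=\tr(Y_0R)>0 .
\end{align*}
So $Z\ne0$ and $\langle X(w),Z\rangle=0$. Finally, apply the congruence by
$u(X(w))^{-1/2}$ to $w$ and its inverse to $Z$.
\end{proof}

\subsection{Proof of the Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
\

(1): Take $w$ and $Z$ from Lemma~\ref{lem:contact}. In the original coordinates
$\Lambda_{1+\delta}X(w)=(I,X')$, and $X'\in\KK_A$ by~\eqref{eq:A} with $\mu=0$.
The pencil $B(x)=Z(1,x/r)^T$ is positive semidefinite on $rQ$. Let $v$ be the
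vector of entries of $I$. By~\eqref{eq:vec},
\[
  v^*B(X')v=\langle\Lambda_{(1+\delta)/r}X(w),Z\rangle
  =-\Big(\frac{1+\delta}r-1\Big)\tr Z(o).
\]
This is negative, because $Z\ne0$ and $o$ is an interior point of $C$.

(2): We first show that, for small $\delta$,
\begin{equation}\label{eq:claim}
  \Lambda_{1+2\delta}X(w)\in C^{\min}\qquad\text{for every solution $w$ of }H .
\end{equation}
Suppose that this fails for $X=X(w)$. Then there is a positive $Z$ with
$Z(c(0))\succ0$ and
\[
  (1+2\delta)\langle X,Z\rangle<2\delta\tr(u(X)Z(o)).
\]
We have $u(X)\preceq\sum_{i\text{ odd}}u(c(t_i))D_i$, and
$Z(o)\preceq O(1)L(t_i)$ because $c(t_i)$ is interior to $C$. Hence, for a
constant $c_1$,
\[
  \tr(u(X)Z(o))\le c_1\sum_{i\text{ odd}}\tr(D_iL(t_i))
  =c_1\big(\langle X,Z\rangle+\tr(Y_0Z_\infty)\big).
\]
For $4c_1\delta\le1$ we obtain
$\langle X,Z\rangle<4c_1\delta\tr(Y_0Z_\infty)$. Since
$\langle X,Z\rangle\ge-\tr(Y_0Z_\infty)$, the trace is positive.
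By~\eqref{eq:H1} we can scale $Z$ such that $\tr(UZ_\infty)=1$. Then
$\langle X,Z\rangle\le O(\delta)$, so both sums in Lemma~\ref{lem:estimate} are
$O(\delta)$.

Restrict to the range of $U$. Apply the congruence by $U^{-1/2}$ to the
variables of $G$, and the congruence by $U^{1/2}$ to $Z_\infty$, $M(t)$, and
the $\nu_a$. This gives a normalized solution of $G$ with $\tr Z_\infty=1$ and
\begin{equation}\label{eq:small}
  \|Z_\infty-M(t_i)\|_1=O(\delta)\quad(i=2,4),\qquad
  \sum_a\tr\big((I-F(s_a))\nu_a\big)=O(\delta).
\end{equation}
In particular $\|\sum_ag(s_a)\nu_a\|_1=O(\delta)$, and for small $\delta$ the
sum $\sum_a\tr\nu_a$ is bounded below by a positive constant. The terms with
$|s_a|<\gamma/2$ have $F(s_a)=0$, so their total trace is $O(\delta)$. The
matrices
\[
  \rho^\pm=\sum_{\pm s_a\ge\gamma/2}|g(s_a)|\,\nu_a
\]
therefore satisfy $\|\rho^+-\rho^-\|_1=O(\delta)$, and their traces are bounded
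below by a positive constant. Scale each to trace one; their distance remains
$O(\delta)$. The Powers--St{\o}rmer inequality~\cite{PS} shows that the weights
$\sigma_\pm=(\rho^\pm)^{1/2}$ satisfy
\[
  \|\sigma_+-\sigma_-\|_2^2\le\|\rho^+-\rho^-\|_1=O(\delta).
\]

Group the terms of $\rho^+$ by the intervals of constancy of $F$.
By~\eqref{eq:small} this gives $\rho^+=\sum_v\rho_v$ with $\rho_v\succeq0$ and
$\sum_v\tr(E_v\rho_v)=1-O(\delta)$. Write $\rho_v=\sigma_+N_v\sigma_+$ with a
measurement $N$. The symmetric bilinear form
$[E,N]=\sum_v\tr(E_v\sigma_+N_v\sigma_+)$ on Hermitian tuples is positive
semidefinite, and $[N,N]\le1$. By the Cauchy--Schwarz inequality,
$[E,E]\ge[E,N]^2=1-O(\delta)$. Thus $\Delta_{\sigma_+}(E)=O(\delta)$. In the
same way $\Delta_{\sigma_-}(P,I-P)=O(\delta)$. By~\eqref{eq:lip} the defect of
$G$ is $O(\sqrt\delta)$. For $\delta\le\delta_0(Q,n,k,\beta)$ this is a
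contradiction, which proves~\eqref{eq:claim}.

By~\eqref{eq:claim}, every nonzero solution $w$ of $H$ has
$0\ne u(X(w))\succeq0$. Moreover,
\begin{equation}\label{eq:mix}
  \Lambda_{1+\delta}X(w)=\frac{1+\delta}{1+2\delta}\,\Lambda_{1+2\delta}X(w)
  +\frac{\delta}{1+2\delta}\,o\otimes u(X(w))\in C^{\min}.
\end{equation}
Now~\eqref{eq:A} gives $\KK_A=\WW(Q)$, and in particular $\pisa=Q$.

It remains to certify a nonzero pencil $B$ with $Q\subseteq S_B$. The kernel of
$B(0)$ is a common kernel of all coefficients, so we may assume $B(0)\succ0$.
Let $Z$ be the positive map with $Z(1,x)=B(x)^T$. By~\eqref{eq:mix} we have
$\langle\Lambda_{1+\delta}X(w),Z\rangle>0$ for all nonzero solutions $w$ of the
size of $B$. Lemma~\ref{lem:dual} gives an identity of pencils
$Z(\Lambda_{1+\delta}X(w))^T=\sum_iV_i^*H(w)V_i$. Hence
\[
  B(x)-\sum_j\mu_jB(v_j)-\sum_iV_i^*H(w)V_i
\]
is a combination, with Hermitian coefficients, of the three equations
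in~\eqref{eq:A}. Each equation occurs in $A$ with both signs, so $A$ certifies
$B$.
\end{proof}

\section{From Nonlocal Games to Pairs of Measurements}\label{sec:games}

Both constructions of this section use the familiar device of placing many
operators on the diagonal of one block matrix and recovering them with matrix
units.

\subsection{Projections of Polyhedra}

\begin{lemma}\label{lem:poly}
From a Turing machine one can compute integers $n,k$ and a sequence
$G_1,G_2,\dots$ of diagonal measurement systems such that the following holds.
If the machine halts, every $G_j$ has an $n$-standard solution. If it does not
halt, some $G_j$ has positive defect.
\end{lemma}

\begin{proof}
Take the game of Proposition~\ref{prop:mip}, with questions $1,\dots,n$, and
let $\alpha=1/(n+1)$. Identify $1,\dots,k$ with the pairs $v=(x,a)$ of a
question and an answer. Two distinct pairs $(x,a)$ and $(y,b)$ \emph{conflict}
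if $x=y$, or if $\mu(x,y)>0$ and $(a,b)$ loses. The system $G_j$ consists
of~\eqref{eq:ms}, the equations $E_{(x,a)}=0$ whenever $\mu(x,x)>0$ and $(a,a)$
loses, and the inequalities
\begin{equation}\label{eq:Gj}
  \pm(P-\alpha U)\preceq\tfrac1iU+(i+1)(U-S)\qquad(1\le i\le j).
\end{equation}
Here $S$ runs through all $E_v$, including $E_\infty$, and all sums
$E_v+E_{v'}$ with $v,v'$ in conflict.

Suppose that the machine halts. Put $E_{(x,a)}=e_{xx}\otimes\Pi^x_a$, and take
$U,E_\infty,P$ as in the definition of a standard solution. Each $S$ is then a
projection with $S(P-\alpha I)S=0$. Since $\|P-\alpha I\|\le1$,
\[
  |\xi^*(P-\alpha I)\xi|\le2\|\xi\|\,\|(I-S)\xi\|+\|(I-S)\xi\|^2 ,
\]
which implies~\eqref{eq:Gj}.

Now suppose that all $G_j$ have defect zero. We show that the game has value
one. Choose a normalized solution of $G_j$ and a weight $\sigma_j$ with
$\Delta_{\sigma_j}(E)+\Delta_{\sigma_j}(P,I-P)\le1/j$. The bounded sequences
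$(b_j)$ of matrices with $\|b_j\sigma_j-\sigma_jb_j\|_2\to0$ form a unital
$C^*$-algebra $\mathcal C$. By~\eqref{eq:defect} it contains the sequences
$E_v$ and $P$. Taking limits along a free ultrafilter, put
$\tau(b)=\lim\tr(b_j\sigma_j^2)$. Then
\begin{equation}\label{eq:trace}
  \tau(bb')=\lim\tr(b_j\sigma_jb'_j\sigma_j),
\end{equation}
so $\tau$ is a tracial state.

Pass to the quotient of $\mathcal C$ by the ideal $\{b\mid\tau(b^*b)=0\}$.
There $P$ and the $E_v$ are projections, again by~\eqref{eq:defect}, and
\eqref{eq:Gj} holds for all $i$. Compressing it by $S$ gives $SPS=\alpha S$.
Hence $E_vPE_v=\alpha E_v$, and $E_vPE_{v'}=0$ for conflicting $v,v'$. In
particular $\tau(P)=\alpha$. The elements $p_v=\alpha^{-1}PE_vP$ are
projections below $P$, and conflicting ones are orthogonal. Thus $p_\infty$ and
the $n$ sums $\sum_ap_{(x,a)}$ are projections below $P$. Together they add up
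to $(n+1)P$, so each of them equals $P$.

For each $x$, add $1-P$ to one of the $p_{(x,a)}$ and lift the resulting family
to positive elements $N^x_a\in\mathcal C$ with sum $1$. To do so, take any
positive lifts, with sum $b$ say, add $(1-b)_+$ to one of them, and conjugate
by the inverse square root of the new sum. Let both players use the
measurements $N^x$ together with the matrices $\psi_j=P_j\sigma_j$. Then
$\lim\|\psi_j\|_2^2=\alpha$. If $\mu(x,y)>0$ and $(a,b)$ loses,
\eqref{eq:trace} gives
\[
  \lim\tr\big((N^x_a)_j\,\psi_j\,(N^y_b)_j\,\psi_j^*\big)
  =\tau(PN^x_aPN^y_b)=\tau(p_{(x,a)}p_{(y,b)})=0 .
\]
So the value is one, and the machine halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Given a Turing machine, apply Proposition~\ref{prop:red} to all systems $G_j$
of Lemma~\ref{lem:poly} and all $\delta\in\{1/2,1/3,\dots\}$. This produces a
computable list of diagonal pencils. If the machine halts, none of them is an
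exact formulation of $Q$, by part (1) with $r=1$. If it does not halt, one of
them is, by part (2). An enumeration of the exact diagonal formulations would
therefore yield an enumeration of the machines that do not halt.
\end{proof}

\subsection{Projections of Spectrahedra}

For a uniform $\delta$, the numbers $n$ and $k$ and the bound on the defect
must not depend on the machine. We use quantum expanders. The idea of testing a
large entangled state with boundedly many operators in this way is due to
Aharonov et al.~\cite{AHLNSV}. The construction from property (T) is standard.

\begin{lemma}\label{lem:exp}
There are $m\in\N$ and a rational $\varepsilon_0>0$ such that, for arbitrarily
large $r$, one can compute rational symmetric orthogonal $r\times r$ matrices
$S_1,\dots,S_m$ with
\[
  \sum_i\|S_iK-KS_i\|_2^2\ge\varepsilon_0\|K\|_2^2
  \qquad\text{for all complex $K$ with }\tr K=0 .
\]
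\end{lemma}

\begin{proof}
The group $\mathrm{GL}_3(\Z)$ is generated by finitely many involutions and has
Kazhdan's property (T)~\cite{BHV}. So the generators have a uniform spectral
gap in all unitary representations without invariant vectors. The group acts
$2$-transitively on the projective plane over $\mathbb F_p$. Its real
representation on the functions with sum zero, of dimension $r=p^2+p$, is
therefore absolutely irreducible. Hence conjugation fixes no nonzero traceless
matrix. This gives real matrices $S_i$ with a gap independent of $p$. Rational
symmetric orthogonal matrices are dense among the real ones, so after lowering
$\varepsilon_0$ an exhaustive search succeeds.
\end{proof}

\begin{lemma}\label{lem:spec}
There are absolute constants $n,k$ and $\beta>0$ such that from a Turing
machine one can compute a measurement system $G$ with the following properties.
If the machine halts, $G$ has an $n$-standard solution. If it does not halt,
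$G$ has defect at least $\beta$.
\end{lemma}

\begin{proof}
Let $n=m+1$ and $k=2n$, and take the game of Proposition~\ref{prop:mip}.
Consider positive semidefinite unknowns $N$, $N^x_a$, and $N^{xy}_{ab}$, the
last for $\mu(x,y)>0$ and winning $(a,b)$, subject to
\begin{equation}\label{eq:marg}
  \sum_aN^x_a=N,\qquad\sum_bN^{xy}_{ab}=N^x_a,\qquad\sum_aN^{xy}_{ab}=N^y_b .
\end{equation}
Draw $y$ from the second marginal of $\mu$ and, independently, a uniformly
random function $\chi$ from the answers to $\{\pm1\}$. Take $r$ in
Lemma~\ref{lem:exp} so large that the numbers $z=1,\dots,r$ can be labeled by
pairs $(y,\chi)$, each pair with relative frequency at least half its
probability.

Given a solution of~\eqref{eq:marg} with $N=I$, put $O_z=\sum_b\chi(b)N^y_b$,
where $(y,\chi)$ is the label of $z$. Define
\begin{gather*}
  \widehat S_i=S_i\otimes I\quad(i\le m),\qquad
  \widehat S_n=\sum_ze_{zz}\otimes O_z,\\
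  \widehat E_{i,\pm}=e_{ii}\otimes\tfrac12(I\pm\widehat S_i)\quad(1\le i\le n),
  \qquad\widehat E_\infty=e_{00}\otimes I,\qquad
  \widehat P=\tfrac1{n+1}\one\one^T\otimes I,
\end{gather*}
and $\widehat U=I$. Each of $\widehat U,\widehat E_v,\widehat P$ has the form
$\sum_\iota K_\iota\otimes N_\iota$. Here $N_\iota$ runs through the unknowns,
and the $K_\iota$ are rational symmetric matrices of size $d=(n+1)r$ that do
not depend on the solution.

To define $G$, replace every $N_\iota$ by a generic Hermitian $d\times d$
matrix $\Theta_\iota$ of variables. Impose $\Theta_\iota\succeq0$
and~\eqref{eq:marg}, and set each distinguished variable equal to the
corresponding sum $\sum_{\iota,p,q}(K_\iota)_{pq}(\Theta_\iota)_{pq}$. In size
$l$, the $\Theta_\iota$ range over all Hermitian $dl\times dl$ matrices.
Factoring the one that belongs to $N$, we see that the nonzero solutions are
the nonzero tuples $\Theta_\iota=(V_p^*N_\iota V_q)_{p,q}$, where $(N_\iota)$
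solves~\eqref{eq:marg} with $N=I$. The distinguished variables then take the
values
\[
  U=V^*V,\qquad E_v=V^*\widehat E_vV,\qquad P=V^*\widehat PV,
\]
where $V$ is the column with blocks $V_p$. So $G$ is a measurement system. If
the machine halts, then $N^x_a=\Pi^x_a$, $N^{xy}_{ab}=\Pi^x_a\Pi^y_b$, and
$V=I$ give an $n$-standard solution.

Consider now any normalized solution and weight $\sigma$, and let
$\eta=\Delta_\sigma(E)+\Delta_\sigma(P,I-P)$. All constants below are absolute.
As $V$ is an isometry, $\hat\sigma=V\sigma V^*$ is a weight, and it gives the
same value $\eta$ for $\widehat E,\widehat P$. By~\eqref{eq:defect}, the
commutators of $\hat\sigma$ with these matrices have Frobenius norm
$O(\sqrt\eta)$. The same follows for
\[
  e_{ij}\otimes I=(n+1)(e_{ii}\otimes I)\widehat P(e_{jj}\otimes I),\qquad
  I\otimes\widehat S_i=\sum_j(e_{ji}\otimes I)
  (\widehat E_{i,+}-\widehat E_{i,-})(e_{ij}\otimes I),
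\]
which are fixed polynomials in them. Replace the first tensor factor of
$\hat\sigma$ by its normalized partial trace, and then the second one. The
first step moves $\hat\sigma$ by $O(\sqrt\eta)$ because of the matrix units.
The second step does so by Lemma~\ref{lem:exp}. Thus $\hat\sigma$ is within
$O(\sqrt\eta)$ of $\sigma_1=d^{-1/2}I_d\otimes\sigma'$ for some weight
$\sigma'$. By~\eqref{eq:lip},
\[
  \frac1{2(n+1)r}\sum_z\big(1-\tr(O_z\sigma'O_z\sigma')\big)
  =\Delta_{\sigma_1}(\widehat E)=O(\sqrt\eta).
\]
The summands are nonnegative. The average of $\tr(O_z\sigma'O_z\sigma')$ over
$\chi$ is $\sum_b\tr(N^y_b\sigma'N^y_b\sigma')$. By the choice of the labels,
the expectation of this sum over $y$ is $1-O(\sqrt\eta)$. Finally,
$N^x_a\succeq N^{xy}_{ab}$ and~\eqref{eq:marg} give
\[
  \sum_{(a,b)\text{ winning}}\tr(N^x_a\sigma'N^y_b\sigma')
  \ge\sum_b\tr(N^y_b\sigma'N^y_b\sigma')
\]
whenever $\mu(x,y)>0$. So the game has value at least $1-O(\sqrt\eta)$. If the
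machine does not halt, $\eta$ is therefore at least an absolute constant
$\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
With the constants of Lemma~\ref{lem:spec}, fix a rational $\delta\in(0,1)$
with $\delta\le\delta_0(Q,n,k,\beta)$. Given a Turing machine, compute $G$ and
then the pencil $A$ of Proposition~\ref{prop:red}. Test whether $\pisa=Q$,
which is possible by Tarski's theorem. If not, the machine halts. Otherwise $A$
is a formulation of $Q$. It is exact if the machine does not halt, and
$\theta(A)\ge1+\delta$ if it halts. An algorithm distinguishing the two cases
would solve the halting problem.
\end{proof}

\section{Matricial Containment and Completely Positive Maps}\label{sec:conseq}

Again $Q$ has at least five vertices. For quadrilaterals, a failure of
exactness is always witnessed by a pencil of size two. There is no computable
analogue of this bound for $Q$.

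\begin{cor}
No computable function of an inexact diagonal formulation $A$ of $Q$ bounds the
smallest size of a pencil $B$ with $Q\subseteq S_B$ that $A$ does not certify.
\end{cor}

\begin{proof}
For each fixed size, the existence of such a $B$ is a first-order sentence. A
computable bound would thus make exactness decidable.
\end{proof}

If $B$ has size $l$ and no projection variables, then $\KK_A\subseteq\KK_B$ is
decidable. Indeed, if $v^*B(X)v<0$, one can compress a solution $(X,Y)$ to the
span of the $l$ components of $v$. Projection variables on the outer side
destroy decidability.

\begin{cor}\label{cor:free}
It is undecidable whether a diagonal pencil $A(x_1,x_2,y)$ satisfies
$\KK_A\subseteq\WW(Q)$. In particular, the matricial relaxation of the
$\pih$-in-$\pih$ containment problem is undecidable in the plane, even if the
outer set is a fixed pentagon given as a projection of a $4$-simplex.
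\end{cor}

\begin{proof}
By Proposition~\ref{prop:red}, the list in the proof of
Theorem~\ref{thm:main} (2) contains a pencil with $\KK_A\subseteq\WW(Q)$ if and
only if the machine does not halt. The second statement follows from
Example~\ref{ex:vertex}.
\end{proof}

The dimension is optimal. On the line, the spectral theorem shows that $\KK_A$
is determined by the interval $\pisa$.

A finite-dimensional operator system has the \emph{lifting property} if every
unital completely positive map from it to a quotient of a unital $C^*$-algebra
lifts to a unital completely positive map. The Smith--Ward problem is
equivalent to the question whether all three-dimensional operator systems have
this property~\cite{Kavruk}. It was answered in the negative by
Scherer~\cite{Scherer}. The uniform gap in Theorem~\ref{thm:gap} yields
counterexamples among the diagonal $5\times5$ matrices.

\begin{cor}\label{cor:lp}
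Let $\delta$ be as in the proof of Theorem~\ref{thm:gap}.
\begin{enumerate}
\item No pencil $B(x)$ satisfies
$\WW(Q)\subseteq\KK_B\subseteq(1+\delta/4)\,\WW(Q)$.
\item If $N$ is a normal matrix whose eigenvalues are the vertices of
$Q\subseteq\CC$, then $\linspan\{I,N,N^*\}$ does not have the lifting property.
\end{enumerate}
\end{cor}

\begin{proof}
\

(1): Suppose that $B$ is such a pencil. After removing the common kernel of its
coefficients and applying a congruence, we have $B(0)=I$. The set $\WW(Q)$ is
bounded and contains a ball around the origin, uniformly in the matrix size. A
small dilation and perturbation of $B$ therefore gives a pencil $B'$ with
entries in $\Q(\sqrt{-1})$ and
$\WW(Q)\subseteq\KK_{B'}\subseteq(1+\delta/2)\,\WW(Q)$. For the pencils $A$ in
the proof of Theorem~\ref{thm:gap}, Proposition~\ref{prop:red} shows that
$\KK_A\subseteq\KK_{B'}$ holds if and only if the machine does not halt. This
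containment is decidable, a contradiction.

(2): The matrix range of $(\operatorname{Re}N,\operatorname{Im}N)$, that is,
the set of its images under unital completely positive maps into matrix
algebras, is $\WW(Q)$. Consider any tuple of self-adjoint operators whose
numerical range has the origin as an interior point. Passer and
Paulsen~\cite{PP} proved that, if its operator system has the lifting property,
then its matrix range is a limit of sets $\KK_B$ without projection variables,
in Hausdorff distance uniformly over all matrix sizes. After a small dilation,
this would contradict~(1).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} (2) extends to every rational polytope that has a
two-dimensional face $Q$ with at least five vertices. One lets $v_j$
in~\eqref{eq:A} run through all vertices of the polytope. The proof of
exactness is unchanged. In the halting case, $X'$ lies outside the set $\WW$ of
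the polytope, because a representation of $X'$ could only involve vertices of
the face. Separation then gives a pencil that is not certified.

Our proof of Theorem~\ref{thm:gap} uses complex Hermitian blocks. We do not
know whether a uniform gap holds for diagonal or real symmetric pencils.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHLNSV}
D.~Aharonov, A.~W. Harrow, Z.~Landau, D.~Nagaj, M.~Szegedy, and U.~Vazirani.
Local tests of global entanglement and a counterexample to the generalized area
law. In \emph{Proc. 55th IEEE Symposium on Foundations of Computer Science},
2014.

\bibitem{BHV}
B.~Bekka, P.~de~la Harpe, and A.~Valette.
\emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem{BN}
A.~Ben-Tal and A.~Nemirovski.
On tractable approximations of uncertain linear matrix inequalities affected by
interval uncertainty. \emph{SIAM J. Optim.}, 12:811--833, 2002.

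\bibitem{BEKMN}
A.~Bluhm, E.~Evert, I.~Klep, V.~Magron, and I.~Nechita.
Inclusion constants for free spectrahedra with applications to quantum
incompatibility. Preprint, arXiv:2512.17706, 2025.

\bibitem{BCV}
L.~Bowen, M.~Chapman, and T.~Vidick.
The Aldous--Lyons conjecture II: Undecidability.
Preprint, arXiv:2501.00173, 2025.

\bibitem{DN}
M.~Dannem\"uller and T.~Netzer.
Lifts of operator systems. Preprint, arXiv:2508.15348, 2025.

\bibitem{FKPT}
D.~Farenick, A.~S. Kavruk, V.~I. Paulsen, and I.~G. Todorov.
Operator systems from discrete groups.
\emph{Comm. Math. Phys.}, 329:207--238, 2014.

\bibitem{FNT}
T.~Fritz, T.~Netzer, and A.~Thom.
Spectrahedral containment and operator systems with finite-dimensional
realization. \emph{SIAM J. Appl. Algebra Geom.}, 1:556--574, 2017.

\bibitem{HKM}
J.~W. Helton, I.~Klep, and S.~McCullough.
The matricial relaxation of a linear matrix inequality.
\emph{Math. Program.}, 138:401--445, 2013.

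\bibitem{HKM2}
J.~W. Helton, I.~Klep, and S.~McCullough.
The tracial Hahn--Banach theorem, polar duals, matrix convex sets, and
projections of free spectrahedra.
\emph{J. Eur. Math. Soc.}, 19:1845--1897, 2017.

\bibitem{HKMS}
J.~W. Helton, I.~Klep, S.~McCullough, and M.~Schweighofer.
Dilations, linear matrix inequalities, the matrix cube problem and beta
distributions. \emph{Mem. Amer. Math. Soc.}, 257(1232), 2019.

\bibitem{JNVWY}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020.

\bibitem{Kavruk}
A.~S. Kavruk.
Nuclearity related properties in operator systems.
\emph{J. Operator Theory}, 71:95--156, 2014.

\bibitem{Kellner}
K.~Kellner.
Containment problems for projections of polyhedra and spectrahedra.
Preprint, arXiv:1509.02735, 2015.

\bibitem{KTT}
K.~Kellner, T.~Theobald, and C.~Trabandt.
Containment problems for polytopes and spectrahedra.
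\emph{SIAM J. Optim.}, 23:1000--1020, 2013.

\bibitem{KN}
I.~Klep and J.~Nie.
A matrix Positivstellensatz with lifting polynomials.
\emph{SIAM J. Optim.}, 30:240--261, 2020.

\bibitem{PP}
B.~Passer and V.~I. Paulsen.
Matrix range characterizations of operator system properties.
\emph{J. Operator Theory}, 85:547--568, 2021.

\bibitem{PSS}
B.~Passer, O.~M. Shalit, and B.~Solel.
Minimal and maximal matrix convex sets.
\emph{J. Funct. Anal.}, 274:3197--3253, 2018.

\bibitem{PS}
R.~T. Powers and E.~St{\o}rmer.
Free states of the canonical anticommutation relations.
\emph{Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem{Scherer}
M.~Scherer.
A three-dimensional operator system without the Smith--Ward property.
Preprint, arXiv:2607.04274, 2026.

\end{thebibliography}

\end{document}
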